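# A square-root threshold for the strength of multi-row models on random signed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the gap closed by rank-1 cuts from $k$-row models depends on $k$, for a natural formulation of the ground-state problem on a random signed graph. The graph has $n$ vertices and average degree $n^{1/L}$, where $L>2$ is fixed. The models keep all bounds and integrality constraints, and we use all their cuts, from all tableaux. For $k=\lceil n^\beta\rceil$ with fixed $0\le\beta<1$, the reciprocal of the fraction of gap closed is, with high probability, within $2+o(1)$ of $L\min\{1/2,\,1-\beta\}$. Gomory mixed-integer cuts close about $2/L$ of the gap. As $L$ grows, the ratio of the two fractions thus tends to $1$ if $\beta\le 1/2$, and to $1/(2-2\beta)$ otherwise. When the slack variables are continuous, the same estimates hold for $k$ arbitrary combinations of rows and for $k$-dimensional lattice cuts.

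**Mathematics Subject Classification** 90C11, 05C80

## 1 Overview

Cuts from several rows of a mixed-integer program cost much more than Gomory mixed-integer (GMI) cuts. It is therefore useful to know how many rows a relaxation must have before its cuts give a substantially better bound.

Louveaux, Poirrier and Salvagnin [16] measured this on MIPLIB 3. They considered the intersection cut model $P_I$, and three strengthenings of it that restore the bounds on basic variables ($P_{S\text{-free}}$), the integrality of nonbasic variables ($P_{\text{lifting}}$), or their upper bounds ($P_{IU}$). Their strongest model, $P_{\text{full}}$, restores all three. GMI cuts closed 22.6 % of the gap on average and full two-row models closed 35.7 %, but full models with up to fifteen rows never exceeded 39 %. They inferred that further progress would take many more rows. Since their rows were selected heuristically and their separator often reached its limits, the experiments leave open whether such a plateau can be a property of the relaxations themselves.

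We show that it can, and we locate its end, on a natural family of random instances. These ask for a partition of a signed graph that violates as few edges as possible. The graph has $n$ vertices and average degree $n^{1/L}$, with $L>2$ fixed. We allow all tableaux, all choices of $k$ rows, and exact separation. As in [16], the cuts have rank 1. For $k=\lceil n^\beta\rceil$ with fixed $\beta\in[0,1)$, we prove that with high probability

$$\frac{\text{gap closed by full $k$-row models}}{\text{gap closed by GMI cuts}}=\Big(1+O_\beta(1/L)\Big)\max\Big\{1,\ \frac1{2-2\beta}\Big\}.$$

The denominator is about $2/L$, and does not vanish as $n$ grows. So for large $L$, models with $\sqrt n$ rows close only $1+O(1/L)$ times as much gap as GMI cuts, while any larger exponent gains a factor bounded away from one.

We now review the closest earlier work.

Basu, Bonami, Cornuéjols and Margot [6] showed that split cuts can be arbitrarily weak on the two-row model $P_I$. Andersen, Wagner and Weismantel [1] and Averkov, Basu and Paat [3] gave worst-case analyses for more rows. Basu, Cornuéjols and Molinaro [7] and Del Pia, Wagner and Weismantel [13] found split cuts competitive under random models, but only for two rows and without strengthening. See [14] for a survey.

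Bodur et al. [8] studied integer hulls of $k$ aggregated rows. For packing problems in which every unit vector is feasible, they showed that these cuts change the bound by a factor of at most $k+1$. Their estimate deteriorates with $k$, so it cannot detect a plateau.

Cornuéjols, Michini and Nannicini [11] determined the strength of corner relaxations for the edge formulation of the stable set problem. Our Theorem 2, which serves as a baseline, is an analogue of their analysis. It rests on the cycle inequalities of Barahona and Mahjoub [5], whose connection with rounding cuts is known from Boros, Crama and Hammer [9].

The weakness of local linear relaxations on sparse random graphs was established by Poljak and Tuza [18], Arora et al. [2], Schoenebeck, Trevisan and Tulsiani [19], and Charikar, Makarychev and Makarychev [10]. We take from this line of work the use of local sparsity and of random decompositions into trees. Those results show that little gap is closed. A comparison with GMI cuts requires the leading constant of that small quantity, which they do not give. To our knowledge, neither this constant nor the threshold at $\sqrt n$ was known.

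O'Donnell and Schramm [17] record as folklore that cycle inequalities close an $\Omega(1/L)$ fraction of the max-cut gap at our density. They also prove that a constant number of Sherali–Adams rounds closes almost all of the gap on random signed instances of this density. Our bounds therefore cannot be derived from lower bounds for that hierarchy.

Section 2 defines the instances and states the results. Section 3 treats GMI cuts. Sections 4 and 5 bound the strength of $k$-row models from above, and Sect. 6 constructs cuts that match this bound.

## 2 Instances and relaxations

Fix a real number $L>2$ and let $d:=n^{1/L}$. Let $G=(V,E)$ be the random graph on $n$ vertices in which each pair is an edge independently with probability $d/n$, and let $m:=|E|$. Each edge $e=uv$ has a fixed orientation and an independent uniform sign $\epsilon_e\in\{\pm1\}$. For $\sigma\in[-1,1]^V$, let

$$z_e(\sigma):=\tfrac12(\sigma_u-\epsilon_e\sigma_v).$$

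A vector $\sigma\in\{\pm1\}^V$ *satisfies* $e$ if $z_e(\sigma)=0$, and *violates* it otherwise. For a subgraph $H$, we denote by $\mathrm{fr}(H)$ the least possible number of violated edges of $H$. The sign of a path or cycle is the product of the signs of its edges. We have $\mathrm{fr}(H)=0$ exactly when $H$ has no negative cycle.

The *mixed version* of our problem is

$$\begin{aligned}\min\ &\sum_{e\in E}(s_e+t_e)\\ \text{s.t. }&z_e(2x-\mathbf 1)=s_e-t_e\quad\text{for all }e\in E,\\ &x\in\{0,1\}^V,\quad s,t\in[0,1]^E.\end{aligned}\tag{1}$$

Each equation reads $x_u-x_v=s_e-t_e$ or $x_u+x_v-1=s_e-t_e$. In the *pure version*, $s$ and $t$ are binary as well. Both versions have optimal value $\mathrm{fr}(G)$. Their linear relaxation $P_{LP}$ has value $0$, attained at $(\frac12\mathbf 1,0,0)$. We write $y:=s+t$, and $y(H)$ for the sum of $y$ over the edges of $H$.

All asymptotics are for $n\to\infty$, and "w.h.p." means with probability tending to one. W.h.p., $G$ is connected, all its degrees are $(1+o(1))d$, and

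$$m=(1+o(1))\,nd/2,\qquad \mathrm{fr}(G)=(1-o(1))\,m/2.\tag{2}$$

The last estimate follows from Hoeffding's inequality and a union bound over $\{\pm1\}^V$. We denote the maximum degree by $\Delta$.

A *basis* consists of $m$ linearly independent columns of (1), with a choice of bound for each nonbasic variable. It need not be feasible.

**Definition 1** Consider a basis and a selection of rows of its tableau.

(a) The *full model* consists of these rows, with all bounds and integrality constraints.

(b) The *$S$-free model* consists of these rows, the bounds and integrality constraints of their basic variables, and the chosen bound of each nonbasic variable.

(c) The *corner model* consists of all $m$ rows, all integrality constraints, and both bounds of each nonbasic variable.

A *cut* from a model is any linear inequality valid for it. GMI cuts, and cuts from $P_I$, $P_{\text{lifting}}$ or $P_{IU}$ with any number of rows, are cuts from corner models.

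For a family of cuts, let $\mathrm{gc}$ be the minimum of $y(E)$ over the points of $P_{LP}$ that satisfy all of them, divided by $\mathrm{fr}(G)$. This is the fraction of gap closed. We consider four families that depend on $k$.

- **(F1)** Cuts from full models on at most $k$ rows of any tableau, in either version.
- **(F2)** Cuts from $S$-free models on at most $k$ rows of any tableau, in either version.
- **(F3)** In the mixed version, cuts from any $k$ real linear combinations of the equations, with all bounds and integrality constraints.
- **(F4)** In the mixed version, cuts from $\{(x,s,t)\in P_{LP}: Mx\in\mathbb Z^k\}$, for any integer matrix $M$ with $k$ rows.

The cuts in (F4) are the $k$-dimensional lattice cuts [12]. They include $k$-branch split cuts and, for $k\ge2$, crooked cross cuts. Family (F3) would be degenerate in the pure version, where one combination with multipliers $1,5,5^2,\dots$ has the same binary solutions as the whole system.

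**Theorem 1** *Fix $L>2$ and $0\le\kappa<L$, and let $k=\lceil d^\kappa\rceil$. W.h.p., each of the families (F1)–(F4) satisfies*

$$\min\Big\{\frac L2-1,\ L-\kappa-2\Big\}-o(1)\ \le\ \frac1{\mathrm{gc}}\ \le\ \min\Big\{\frac L2+1,\ L-\kappa+1\Big\}+o(1).\tag{3}$$

**Theorem 2** *Fix $L>2$. In either version, w.h.p., both the GMI cuts from all tableaux and the cuts from all corner models satisfy*

$$\frac{2}{\lfloor L\rfloor+2}-o(1)\ \le\ \mathrm{gc}\ \le\ \frac{2}{\lceil L\rceil+1}+o(1).$$

The two bounds in Theorem 2 coincide when $L$ is not an integer. Taking $\kappa=\beta L$ in Theorem 1 gives the following comparison.

**Corollary 1** *Fix $\beta\in[0,1)$ and $\varepsilon>0$. For every sufficiently large fixed $L$, w.h.p., the ratio of the gap closed by any of (F1)–(F4) with $k=\lceil n^\beta\rceil$ to the gap closed by GMI cuts is within $\varepsilon$ of $\max\{1,1/(2-2\beta)\}$.*

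The bounds are also informative for moderate $L$. For $L=7.5$ and $n\to\infty$, GMI cuts close 22.2 % of the gap. Full models with $n^{1/3}$ rows close at most 36.4 %, and full models with $n^{0.9}$ rows close all but $o(1)$ of it.

## 3 Gomory mixed-integer cuts and corner models

The proof of Theorem 2 uses four lemmas, all of which are needed again later.

For $y\in[0,1]^E$, let $\mathrm{pt}(y):=(\frac12\mathbf 1,\frac12y,\frac12y)$. This point lies in $P_{LP}$ and has objective value $y(E)$. To show that it satisfies all cuts from a model, we write it as the mean of a random point of that model. The random points we construct take finitely many values.

**Lemma 1** *Let $\tau\in[-1,1]^V$ be random with mean zero, and suppose that $\mathbb E|z_e(\tau)|\le y_e\le1$. There are random $s_e,t_e\in[0,1]$, both with mean $y_e/2$, such that $s_e-t_e=z_e(\tau)$. They are binary whenever $\tau\in\{\pm1\}^V$.*

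*Proof* Write $z=z_e(\tau)$, and let $\zeta$ be an independent Bernoulli variable. Set

$$s_e=\max\{z,0\}+\zeta(1-|z|),\qquad t_e=\max\{-z,0\}+\zeta(1-|z|).$$

Their means are equal because $\mathbb Ez=0$. As the parameter of $\zeta$ varies, $\mathbb E(s_e+t_e)$ covers the interval $[\mathbb E|z|,\,2-\mathbb E|z|]$, which contains $y_e$. □

**Lemma 2** *Given a basis, let $B$ be the set of edges $e$ such that $s_e$ and $t_e$ are both nonbasic.*

(a) *No subgraph of $(V,B)$ has more edges than vertices.*

(b) *Any $k$ tableau rows are linear combinations of the equations of $B$ and of at most $k$ other edges.*

*Proof* (a) The rows of the basis matrix indexed by $B$ are linearly independent, and the row of $uv\in B$ is zero outside the columns of $x_u$ and $x_v$.

(b) In a combination of the equations with multipliers $\lambda$, the variables $s_e$ and $t_e$ have coefficients $\pm\lambda_e$. So in a tableau row, $\lambda_e=0$ for every $e\notin B$, unless the basic variable of that row is $s_e$ or $t_e$. □

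**Lemma 3** *Suppose that $G$ is connected.*

(a) *For every negative cycle $C$, the inequality $y(C)\ge1$ is a GMI cut and belongs to each of (F1)–(F4).*

(b) *If $H$ has at most $k$ edges, then $y(H)\ge\mathrm{fr}(H)$ is implied by $P_{LP}$ and the cuts of any one of (F1)–(F4).*

*Proof* Let $H$ be a connected subgraph containing a negative cycle $C$. Extend $C$ to a connected spanning subgraph of $H$, and then to a connected spanning subgraph $B$ of $G$, without creating another cycle. For a vertex $v$ of $C$, adding the equations of $C$ with suitable signs gives

$$x_v=\frac12+\frac12\sum_{e\in C}\pm(s_e-t_e).\tag{4}$$

The equations of $B$ then determine all of $x$, and the others determine $s_e$ for $e\notin B$. These $m$ variables thus form a basis. We set the nonbasic variables at zero.

Equation (4) is a row of this tableau, and its GMI cut is $y(C)\ge1$. That cut follows from (4), $x_v\in\mathbb Z$ and $s,t\ge0$ alone. This proves (a).

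The tableau rows of $x_v$ for $v\in V(H)$ and of $s_e$ for $e\in E(H)\setminus B$ are $|E(H)|$ in number, and are equivalent to the equations of $H$. Their $S$-free model forces these $x_v$ to be binary and the slacks of $H$ to be nonnegative. So $y(H)\ge\mathrm{fr}(H)$ belongs to (F2), (F1) and (F3) if $|E(H)|\le k$. It also belongs to (F4), because $|V(H)|\le|E(H)|\le k$. For a general $H$, we add these inequalities over its components. Components without a negative cycle need only $y\ge0$. □

**Lemma 4** *Fix $r\ge1$ and two vertices, and let $\mu:=d^r/n$. The expected number of paths of length $r$ joining them is $(1+o(1))\mu$. The expected number of pairs of distinct such paths with a common edge is $O(\mu^2/d)$.*

*Proof* There are $(1+o(1))n^{r-1}$ potential paths, each present with probability $(d/n)^r$. Suppose that two distinct paths share $i\ge1$ edges and $a$ internal vertices. Each maximal run of shared edges contains at most one of the two ends, so $a\ge i$. The expected number of such pairs is $O(n^{2r-2-a}(d/n)^{2r-i})=O(\mu^2d^{-i})$. □

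*Proof of Theorem 2* It suffices to prove the lower bound for GMI cuts and the upper bound for corner models.

Let $\ell:=\lfloor L\rfloor+2$, and let $C_e$ count the negative cycles of length $\ell$ through $e$. Condition on the presence and the sign of $e$. By Lemma 4, $C_e$ has mean $\nu=(1+o(1))d^{\ell-1}/(2n)\to\infty$ and variance $O(\nu+\nu^2/d)=o(\nu^2)$. Markov's inequality then gives $\sum_{e\in E}|C_e-\nu|=o(\nu m)$ w.h.p. The sum of the cuts of Lemma 3(a) over these cycles is

$$\sum_{e\in E}C_ey_e\ge\frac1\ell\sum_{e\in E}C_e.$$

As $0\le y_e\le2$, it implies $y(E)\ge(1-o(1))m/\ell$. With (2), this is the lower bound.

Now let $\ell':=\lceil L\rceil+1$. The expected number of edges on cycles shorter than $\ell'$ is $O(d^{\lceil L\rceil})=o(nd)$. Set $y_e=1$ on these edges and $y_e=1/\ell'$ on the others. W.h.p., $y(E)=(1+o(1))m/\ell'$.

Take any basis. By Lemma 2(a), each component of $(V,B)$ has at most one cycle. If the component has a negative cycle, choose $\tau$ on it so as to violate one uniformly random edge of the cycle and no other edge. Otherwise satisfy all its edges. Multiply $\tau\in\{\pm1\}^V$ by a uniform random sign, and let $x=(\mathbf 1+\tau)/2$.

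Lemma 1 provides $s_e,t_e$ for $e\in B$. For $e\notin B$, exactly one of $s_e,t_e$ is basic. Let the other be Bernoulli with mean $y_e/2$, and compute the basic one from the equation of $e$. It is an integer with mean $y_e/2$. We obtain a random point of the corner model with mean $\mathrm{pt}(y)$, which proves the upper bound. □

## 4 Integrality on a few variables

We now study the relaxation that keeps all equations but imposes integrality only on a set $S$ of vertices. For edge weights $w\ge0$, let

$$\mathrm{cost}_w(\sigma):=\sum_{e\in E}w_e|z_e(\sigma)|.$$

**Proposition 1** *Fix $\kappa\ge0$, $0<\eta<1$ and $C>0$, and suppose that*

$$R:=\min\{L/2-1,\ L-\kappa-2\}>1.$$

*W.h.p., there is a set $E_0$ of $o(m)$ edges with the following property. For every $w\ge0$ that vanishes on $E_0$ and every $S\subseteq V$ with $|S|\le Cd^\kappa$, some $\sigma\in\{-1,0,1\}^V$ is nonzero on all of $S$ and satisfies*

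$$\mathrm{cost}_w(\sigma)\le\Big(\frac1{2R}+2\eta\Big)w(E).$$

The proof needs a refined form of local sparsity. In a subgraph of $G$, each independent cycle normally requires about $L$ edges. If the edge that closes the cycle can be picked among $d^c$ candidates, it requires only $L-c$. We need this estimate with a different value of $c$ for each edge.

Let $D:=\lceil1/\eta\rceil$. A *decorated tree* is a rooted tree whose edges are marked *heavy* or *light*, and whose vertices have labels $g(u)\in\{0,\dots,D-1,\infty\}$. A vertex counts as its own ancestor and descendant. The *lists* of a vertex $v$ are the following $D+D^2$ sets, where $0\le i,r<D$.

- $X_i$ is the set of vertices with label $i$.
- $Y_{r,i}(v)$ is the set of vertices reached from the $r$th ancestor of $v$ by a downward path with fewer than $D$ edges, exactly $i$ of them light. It is empty if that ancestor does not exist.

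**Lemma 5** *W.h.p., there is a set $E_0$ of $o(m)$ edges with the following property. Let $K$ be a connected subgraph of $G-E_0$, and $F$ a decorated spanning tree of $K$. For each $e\in E(K)\setminus E(F)$, let $J_e$ be a list of one end of $e$ that contains the other end. Then*

$$\sum_{e\in E(K)\setminus E(F)}\big(L-\log_d|J_e|\big)\le(1+\eta)|E(K)|.\tag{5}$$

*Proof* Let $Q:=\lceil 2L/\eta\rceil$. For a connected graph with $a$ edges and $b$ vertices, write $c:=a-b+1$. Its expected number of embeddings in $G$ is at most

$$n^b(d/n)^a=n\,d^{\,a-Lc}.\tag{6}$$

Let $E_0$ be the union of the edge sets of all connected subgraphs with $a\le Q$ and $a<Lc$. By (6), $\mathbb E|E_0|=O(n)$, so $|E_0|=o(m)$ w.h.p. If $K$ avoids $E_0$ and has $a\le Q$ edges, then the left side of (5) is at most $Lc\le a$.

For $a>Q$ we use a union bound. A *pattern* consists of an abstract decorated tree with $b$ vertices and ordered children, together with a multiset of $c$ requests. A *request* is a vertex and the name of one of its lists. There are at most $(8(D+1))^b$ such trees, and at most $2^{(D+D^2)b+c}$ multisets for each. Hence at most $C_1^a$ patterns have $b-1+c=a$, where $C_1$ depends only on $D$.

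A pattern determines the sizes of the requested lists, and so whether (5) fails. To realize it in $G$, we pick one member of each requested list, join it to the requesting vertex, and embed the result. Only choices that give a simple graph with $a$ edges count. If (5) fails, then by (6) the expected number of realizations is at most

$$n\,d^{\,a-Lc}\prod_e|J_e|<n\,d^{-\eta a}.$$

The probability of any failure is thus at most $n\sum_{a>Q}(C_1d^{-\eta})^a=O(1/n)$. □

We construct $\sigma$ on a maximum-weight spanning forest. The construction uses a weighted variant of the heavy and light edges of Sleator and Tarjan [20], and shifting in the manner of Baker [4]. Light edges will pay for cutting the forest, and heavy edges for the cycles.

*Proof of Proposition 1* Take $E_0$ from Lemma 5, and assume that $\Delta\le2d$ and $n$ is large. We work in $G-E_0$ throughout. Fix $w$ and $S$.

*Step 1: the forest.* Let $T$ be a maximum-weight spanning forest, with a root in each component. At each vertex that has children, mark one child edge of largest weight as heavy. All other edges of $T$ are light. Let $h(u)$ be the number of light edges between $u$ and its root.

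Group the edges of $T$ by the depth of their lower end modulo $D$. Some group has weight at most $w(E)/D\le\eta w(E)$. Removing it splits $T$ into *blocks* of height less than $D$. Let $S^+$ be the set of vertices that have a descendant in $S$ within their own block. Then $|S^+|\le D|S|$, and $S^+$ is closed under taking ancestors within a block.

If the block of $u$ meets $S$, let $\hat u$ be the nearest ancestor of $u$ in $S^+$, and set $g(u):=h(u)-h(\hat u)$. Otherwise set $g(u):=\infty$. This decorates $T$.

From a given vertex, at most $2^D\Delta^i$ downward paths have fewer than $D$ edges and exactly $i$ light ones, because a heavy step involves no choice. Hence, for large $n$ and all $i,r<D$,

$$|Y_{r,i}(v)|\le d^{\,i+\eta},\qquad |X_i|\le|S^+|\,2^D\Delta^i\le d^{\,\kappa+i+\eta}.\tag{7}$$

*Step 2: the random vector.* Draw $\theta$ and $\theta'$ independently and uniformly from $[0,R)$. A light edge inside a block is *severed* if its lower end $u$ is in $S^+$ and the interval $(h(u)-1,h(u)]$ meets $\theta+R\mathbb Z$. Removing the severed edges splits the blocks into *pieces*. A vertex $u$ is *active* if $g(u)\le\theta'$.

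Let $\chi\in\{\pm1\}^V$ satisfy all edges of $T$, and give each piece an independent uniform sign. If $u$ is active, let $\sigma_u$ be $\chi_u$ times the sign of its piece. Otherwise let $\sigma_u=0$. The vertices of $S$ have label $0$, so they are always active.

*Step 3: edges of $T$.* The edges between blocks cost at most $\eta w(E)$ in total. The ends of a heavy edge inside a block have the same label and lie in the same piece, so that edge costs nothing.

Let $e$ be a light edge inside a block that meets $S$, with lower end $u$. If $u\in S^+$, both ends are active, and $e$ is severed with probability $1/R$. If $u\notin S^+$, then $e$ is never severed, and exactly one end is active with probability at most $1/R$. In each case, the conditional mean of $|z_e(\sigma)|$ is $1/2$ on the event described and $0$ outside it. Blocks that miss $S$ have no active vertex. Thus every light edge inside a block has

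$$\mathbb E|z_e(\sigma)|\le\frac1{2R}.\tag{8}$$

*Step 4: the other edges.* For $e\notin T$, let $b_e:=2R\,\mathbb E|z_e(\sigma)|$, and let $N$ be the set of such edges with $b_e>0$. Name the ends of $e\in N$ so that $g(u)\le g(v)$.

If $u$ is inactive, then so is $v$, and $z_e(\sigma)=0$. In particular $g(u)<R$. If $u$ is active, then the mean of $|z_e(\sigma)|$ over the signs of the pieces is $1/2$, unless $v$ is active and in the same piece, in which case it is at most $1$. Let $p_e$ be the probability that $u$ and $v$ lie in the same piece. We obtain

$$b_e\le R-g(u)+Rp_e.\tag{9}$$

We claim that $u$ belongs to a list $J_e$ of $v$ such that

$$b_e+2-\eta\le L-\log_d|J_e|.\tag{10}$$

If $p_e=0$, take $J_e=X_{g(u)}$. Then (10) follows from (7), (9) and $R\le L-\kappa-2$.

If $p_e>0$, then $u$ and $v$ lie in one block, which contains their lowest common ancestor $a$. Let $i:=h(u)-h(a)$. We show that $b_e\le 2R-i$.

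- If $a\notin S^+$, then $\hat u$ lies above $a$. So $i\le g(u)$, and (9) gives the bound.
- If $a\in S^+$, then $\hat u$ lies on the path from $a$ to $u$, and the path from $a$ to $\hat u$ lies in $S^+$. For $u$ and $v$ to share a piece, $\theta+R\mathbb Z$ must miss the interval $(h(a),h(\hat u)]$, whose length is $i-g(u)$. As $p_e>0$, this gives $Rp_e\le R-i+g(u)$, and (9) again gives the bound.

Take $J_e=Y_{r,i}(v)$, where $a$ is the $r$th ancestor of $v$. Then (10) follows from (7) and $2R\le L-2$.

*Step 5: summation.* For $\lambda>0$, let $E_\lambda$ be the set of edges of weight at least $\lambda$, and let $N_\lambda:=N\cap E_\lambda$. Since $T$ has maximum weight, the fundamental cycle of each edge of $N_\lambda$ lies in $E_\lambda$.

Let $K$ be a component of the union of these cycles, and let $N_K:=N_\lambda\cap E(K)$. Then $F:=K\cap T$ is a spanning tree of $K$. Root it at its highest vertex, and give it the decoration of $T$. Since $F$ contains the tree path between the ends of each $e\in N_K$, the list named in Step 4 still contains $u$ when computed in $F$, and it is no larger. By Lemma 5 and (10),

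$$\sum_{e\in N_K}(b_e+2-\eta)\le|N_K|+|E(F)|+\eta|E(K)|.$$

Every childless vertex of $F$ is an end of an edge of $N_K$. So $|E(F)|\le2|N_K|+I_K$, where $I_K$ counts the vertices that have a child in $F$. It follows that

$$\sum_{e\in N_K}b_e\le|N_K|+I_K+2\eta|E(K)|.$$

A vertex counted by $I_K$ has a child edge in $E_\lambda$, so its heavy child edge is in $E_\lambda$ too. The components $K$ are vertex-disjoint, so $\sum_KI_K$ is at most the number of heavy edges in $E_\lambda$. Summing over $K$ and adding the light edges, we get

$$|\{e\in E_\lambda: e\text{ is light}\}|+\sum_{e\in N_\lambda}b_e\le(1+2\eta)|E_\lambda|.$$

Integration over $\lambda>0$ yields

$$\sum_{e\text{ light}}w_e+\sum_{e\in N}w_eb_e\le(1+2\eta)\,w(E).$$

With Step 3, this shows that

$$\mathbb E\,\mathrm{cost}_w(\sigma)\le\Big(\frac{1+2\eta}{2R}+\eta\Big)w(E)\le\Big(\frac1{2R}+2\eta\Big)w(E).$$

Some outcome therefore satisfies the required bound. □

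## 5 Fully strengthened models

We now prove the left inequality of (3), by exhibiting one point that satisfies every cut of (F1)–(F4). Let $R$ be the minimum on the left of (3). If $R\le1$ the inequality follows from $\mathrm{gc}\le1$, so we assume that $R>1$.

Fix $\eta>0$ small enough that $\gamma:=1/(2R)+3\eta\le1$. Apply Proposition 1 with $C=4/\eta$. As $k\le2d^\kappa$, it covers every set $S$ with $|S|\le2k/\eta$, and in particular with $|S|\le k+1$. Define $y^*_e:=1$ for $e\in E_0$, and $y^*_e:=\gamma$ otherwise.

**Lemma 6** *Let $Z\subseteq[-1,1]^V$ be compact and nonempty, and let $H\subseteq E$. Suppose that for every $w\ge0$ supported on $H\setminus E_0$, some $\tau\in Z$ has $\mathrm{cost}_w(\tau)\le\gamma w(E)$. Then there is a random $\tau\in Z$ with $\mathbb E|z_e(\tau)|\le y^*_e$ for all $e\in H$.*

*Proof* The bound is automatic on $E_0$. If it could not be achieved on $H\setminus E_0$, then the compact convex hull of the vectors $(|z_e(\tau)|)_{e\in H\setminus E_0}$, for $\tau\in Z$, would be disjoint from $\{\xi:\xi\le\gamma\mathbf 1\}$. A strictly separating hyperplane would have a nonnegative normal $w$, contradicting the hypothesis. □

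**Proposition 2** *In either version, $\mathrm{pt}(y^*)$ satisfies all cuts of (F1) and (F2).*

*Proof* It suffices to treat full models in the pure version, since these are the smallest sets. By Lemma 2, the selected rows are implied by the equations of a spanning subgraph $H$, each of whose components $H'$ has at most $|V(H')|+k$ edges. Thus $H'$ has a set $S$ of at most $k+1$ vertices that meets all its cycles.

Given $w\ge0$ supported on $E(H')\setminus E_0$, take $\sigma$ from Proposition 1. Its zeros induce a forest in $H'$. On each tree of this forest, replace the zeros by one of the two $\pm1$ vectors that satisfy the tree, chosen uniformly. The edges of the tree still have $z_e=0$. The edges of $H'$ leaving it had $|z_e|=1/2$, and now have $\mathbb E|z_e|=1/2$. So some vector of $\{\pm1\}^V$ has cost at most $\gamma w(E)$.

Apply Lemma 6 to each component with $Z=\{\pm1\}^V$. Assemble the resulting vectors componentwise, and multiply by a uniform random sign. This gives $\tau\in\{\pm1\}^V$ with mean zero and $\mathbb E|z_e(\tau)|\le y^*_e$ on $H$.

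Let $x=(\mathbf 1+\tau)/2$. Take $s_e,t_e$ from Lemma 1 for the edges of $H$, and let all other slacks be Bernoulli with mean $y^*_e/2$. This random binary point satisfies the equations of $H$, and hence the selected rows. Its mean is $\mathrm{pt}(y^*)$. □

Arbitrary combinations of rows may involve every edge of $G$. For them, we fix the vertices of large weight and round a basic solution on the others, as Frieze and Clarke [15] do for multidimensional knapsack problems.

**Proposition 3** *In the mixed version, $\mathrm{pt}(y^*)$ satisfies all cuts of (F3) and (F4).*

*Proof* Let $M:\mathbb R^V\to\mathbb R^k$ be any linear map, and consider the compact set

$$Z:=\{\tau\in[-1,1]^V: M\tau=M\bar\tau\text{ for some }\bar\tau\in\{\pm1\}^V\}.$$

We check the hypothesis of Lemma 6 with $H=E$. Given $w$, let $S$ be the set of vertices whose incident edges have total weight more than $\eta w(E)/k$. Then $|S|\le2k/\eta$. Take $\sigma$ from Proposition 1, and let $V_0\subseteq V\setminus S$ be its set of zeros.

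Let $\phi$ be a vertex of the nonempty polytope

$$\{\phi\in[-1,1]^V: M\phi=0,\ \phi_v=0\text{ for }v\notin V_0\}.$$

At most $k$ of its coordinates in $V_0$ differ from $\pm1$. Round these to a nearest element of $\{\pm1\}$, and call the result $\bar\phi$. Put $\bar\tau:=\sigma+\bar\phi$ and $\tau:=\bar\tau-\phi$. Then $\bar\tau\in\{\pm1\}^V$ and $M\tau=M\bar\tau$. Moreover, $\tau$ differs from $\sigma$ in at most $k$ coordinates, all in $V_0$, and by at most $1$ in each. So $\tau\in Z$, and

$$\mathrm{cost}_w(\tau)\le\mathrm{cost}_w(\sigma)+\tfrac12\eta\,w(E)\le\gamma\,w(E).$$

Lemma 6 now gives a random $\tau\in Z$ with $\mathbb E|z_e(\tau)|\le y^*_e$ for all $e$. Choose a corresponding $\bar\tau$, and multiply both vectors by one uniform random sign. Take $s,t$ from Lemma 1, so that $s-t=z(\tau)$.

For a model of (F3) with multiplier matrix $\Lambda$, use the map $M\sigma:=\Lambda z(\sigma)$. The point $((\mathbf 1+\bar\tau)/2,s,t)$ belongs to the model, because $\Lambda z(\bar\tau)=\Lambda z(\tau)=\Lambda(s-t)$.

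For a model of (F4), let $M$ be its integer matrix. The point $((\mathbf 1+\tau)/2,s,t)$ lies in $P_{LP}$, and $M(\mathbf 1+\tau)/2=M(\mathbf 1+\bar\tau)/2$ is integral.

In both cases, the mean of the random point is $\mathrm{pt}(y^*)$. □

The objective value of $\mathrm{pt}(y^*)$ is at most $(\gamma+o(1))m$. By (2), each family has $\mathrm{gc}\le1/R+6\eta+o(1)$ w.h.p. Since $\eta$ is arbitrarily small, the left inequality of (3) follows.

## 6 More than √n rows

It remains to find cuts that are stronger than cycle inequalities when $k$ is large. A negative cycle of length about $L$ forces one violated edge. With $d^\kappa$ rows, we can instead join a set of terminals by many paths of length about $L-\kappa$, and force a violated edge on half of these paths. The second rate per edge overtakes the first at $\kappa=L/2$.

**Proposition 4** *Fix $\kappa$ and an integer $j\ge1$ with $L-\kappa<j<L$, and let $k=\lceil d^\kappa\rceil$. W.h.p., every $y\ge0$ that satisfies $y(H)\ge\mathrm{fr}(H)$ for all subgraphs $H$ with at most $k$ edges has $y(E)\ge(1-o(1))\,m/(2j)$.*

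*Proof* By the degree estimate, $G$ has $(1+o(1))nd^j/2$ paths of length $j$. Let $\mathcal P$ be the set of those that do not have the same two ends as another. By Lemma 4 and the independence of edge-disjoint paths, the expected number of pairs of distinct paths with the same ends is $O(d^{2j})=o(nd^j)$. So w.h.p.

$$|\mathcal P|=(1+o(1))\,md^{j-1}.\tag{11}$$

Fix such a graph, leaving its signs random.

Let $U$ contain each vertex independently with probability $q:=d^{-j}\log n$. A *$U$-path* is a member of $\mathcal P$ with both ends in $U$. Their expected number is

$$A:=q^2|\mathcal P|=(\tfrac12+o(1))\,d^{L-j}\log^2n.$$

Thus $A=o(k)$ and $\mathbb E|U|=qn=o(A)$.

If there are more than $k/j$ $U$-paths, let $\Pi_U$ be empty. Otherwise let $\Pi_U$ consist of the $U$-paths that share no edge with another $U$-path. The union $H_U$ of the paths in $\Pi_U$ has at most $k$ edges.

Each edge lies on at most $j\Delta^{j-1}$ paths of length $j$. Condition on a given $\pi\in\mathcal P$ being a $U$-path. Every other member of $\mathcal P$ has an end that is not an end of $\pi$. So the expected number of other $U$-paths sharing an edge with $\pi$ is at most $j^2\Delta^{j-1}q=o(1)$. The expected total number of $U$-paths is at most $1+2\Delta^jq+A=o(k)$. By Markov's inequality, $\pi\in\Pi_U$ with conditional probability $1-o(1)$. Hence $\mathbb E|\Pi_U|=(1-o(1))A$.

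Let $\epsilon(\pi)$ be the sign of $\pi$, and let $u(\pi),v(\pi)$ be its ends. If $\epsilon(\pi)\sigma_{u(\pi)}\sigma_{v(\pi)}=-1$, then $\sigma$ violates an edge of $\pi$. Therefore

$$\mathrm{fr}(H_U)\ge\frac{|\Pi_U|-W_U}2,\qquad\text{where }W_U:=\max_{\sigma\in\{\pm1\}^U}\Big|\sum_{\pi\in\Pi_U}\epsilon(\pi)\sigma_{u(\pi)}\sigma_{v(\pi)}\Big|.$$

The paths in $\Pi_U$ are edge-disjoint, so their signs are independent and uniform. The standard bound on a maximum of subgaussian variables gives $\mathbb E_\epsilon W_U\le2\sqrt{|\Pi_U||U|}$. By the Cauchy–Schwarz inequality, $\mathbb E_\epsilon\mathbb E_UW_U=o(A)$. So w.h.p. over the signs, $\mathbb E_UW_U=o(A)$.

For such signs, we average the inequalities $y(H_U)\ge\mathrm{fr}(H_U)$ over $U$, and obtain

$$q^2j\Delta^{j-1}\,y(E)\ \ge\ \mathbb E_U\,y(H_U)\ \ge\ (\tfrac12-o(1))\,q^2|\mathcal P|.$$

The claim follows from (11) and $\Delta=(1+o(1))d$. □

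*Proof of Theorem 1* The left inequality of (3) was proved in Sect. 5.

By Lemma 3(a), each family contains the cycle inequalities used in the proof of Theorem 2. Hence $1/\mathrm{gc}\le L/2+1+o(1)$, which is the right inequality when $\kappa\le L/2$.

If $\kappa>L/2$, let $j:=\lfloor L-\kappa\rfloor+1$. Then $L-\kappa<j<L/2+1<L$. Lemma 3(b), Proposition 4 and (2) give $\mathrm{gc}\ge1/j-o(1)$, and $j\le L-\kappa+1$. □

## 7 Summary

For problem (1) on random signed graphs of degree $n^{1/L}$, with $L>2$ fixed, we determined the reciprocal of the gap closed by rank-1 $k$-row cuts up to an additive constant. For large $L$, fully strengthened models stay within a factor $1+O(1/L)$ of GMI cuts up to $k=\sqrt n$. With $n^\beta$ rows and $1/2<\beta<1$, they gain a factor of about $1/(2-2\beta)$. No choice of rows or bases avoids the plateau, and with continuous slacks no aggregation does either.

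On these instances, the gain beyond the threshold comes from the bounds on the basic variables. The $S$-free models achieve it, whereas $P_I$, $P_{\text{lifting}}$ and $P_{IU}$ obey the bound of Theorem 2 with any number of rows.

The results are asymptotic and concern one family of instances, so they do not predict the MIPLIB figures of [16]. They show that a tailing off like the one observed there can persist for polynomially many rows under exact separation. The additive constant in (3) remains open, as do the corresponding sharp estimates for bounded degree and for cuts of higher rank.
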